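\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Om}{\Omega_{\delta,K}}

\title[The exact region determined by $\delta$ and $K$]{The exact region determined by the diagonal section and the Kendall distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}

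\begin{document}

\begin{abstract}
We characterize the pairs $(\delta,K)$ formed by the diagonal section and the Kendall distribution function of a bivariate copula.
A diagonal $\delta$ and a Kendall distribution function $K$ belong to a common copula if and only if $K(\delta(t)-)\le 2t-\delta(t)\le K(t)$ for all $t\in[0,1]$.
We also decide when this copula can be absolutely continuous, and we find the best-possible pointwise bounds for copulas with a given $K$.
The exact region of Blomqvist's beta and Spearman's footrule for each fixed $K$ follows.
The proofs rest on a one-to-one parametrization of all copulas with a given section along an increasing track.
It also yields a continuous involution of the exchangeable copulas that preserves the diagonal section and reflects Kendall's tau about Spearman's footrule.
\end{abstract}

\maketitle

\section{Introduction}

Dependence between two random variables is usually reported through a few summaries, and these cannot be prescribed freely.
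The set of their joint values over all dependence structures is called their exact region.
Many such regions are known for scalar coefficients \cite{ScPaTr,KoBuSt,KoBuLaMoSt,FT}.
Here we find the exact region of two summaries that are themselves functions.

Let $\II\coloneqq[0,1]$ and let $\CC$ be the set of bivariate \emph{copulas}, the distribution functions of pairs $(U,V)$ whose components are uniform on $\II$; see \cite{Nels}.
We write $M$, $W$ and $\Pi$ for the copulas $\min\{u,v\}$, $\max\{0,u+v-1\}$ and $uv$, and call $C$ \emph{exchangeable} if $C(u,v)=C(v,u)$ on $\II^2$.
For $(U,V)\sim C$, the \emph{diagonal section} and the \emph{Kendall distribution function} \cite{GeRi} of $C$ are
\[
\delta_C(t)\coloneqq C(t,t),\qquad K_C(t)\coloneqq\PP\bigl(C(U,V)\le t\bigr).
\]
The first determines Blomqvist's beta and Spearman's footrule, and the second determines Kendall's tau:
\begin{equation}\label{eq:coefficients}
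\beta(C)=4\delta_C(\tfrac12)-1,\quad
\phi(C)=6\int_0^1\delta_C(t)\de t-2,\quad
\tau(C)=4\int_{\II}t\de K_C(t)-1.
\end{equation}

Each of the two functions is well understood on its own.
The diagonal sections form the set $\DD$ of \emph{diagonals}, i.e., nondecreasing $2$-Lipschitz functions $\delta\colon\II\to\II$ with $\delta(t)\le t$ and $\delta(1)=1$ \cite{FrNe97}.
The diagonals of absolutely continuous copulas were characterized in \cite{DuJa}, and the best-possible pointwise bounds for a given diagonal were found in \cite{FrNe02,KoBuMoSt}.
The Kendall distribution functions form the set $\KK$ of distribution functions $K$ of probability measures on $\II$ with $K(t)\ge t$ on $\II$, and each of them belongs to a Bertino copula \cite{NeQuRoUb03}.
The distributions of $C(U,V)$ when $(U,V)$ follows another copula, in particular the cases involving $M$, were studied in \cite{NeQuRoUb01,Ub}.

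On the joint behavior of the coefficients in \eqref{eq:coefficients}, Kokol Bukov\v{s}ek and Stopar \cite{KoBuSt} proved the sharp inequalities
\begin{equation}\label{eq:phi-tau}
\tfrac43\phi-\tfrac13\le\tau\le\tfrac23\phi+\tfrac13.
\end{equation}
Ferbar Tratar et al.\ \cite{FT} then determined the exact region $\Omega_{\beta,\phi,\tau}$ by showing that \eqref{eq:phi-tau} stays sharp for every admissible value of $\beta$.
The shuffles of $M$ at the heart of their proof keep $\delta_C$ fixed while the mean of $K_C$ moves.
This suggests asking how freely the whole function $K_C$ can move, that is, asking for the region
\[
\Om\coloneqq\{(\delta_C,K_C)\mid C\in\CC\}\subseteq\DD\times\KK.
\]
We write $K(z-)$ for the left limit, with $K(0-)=0$. Our main result is the following.

\begin{theorem}[Exact $(\delta,K)$-region]\label{thm:main}
Let $\delta\in\DD$ and $K\in\KK$.
\begin{enumerate}
\item[(a)] There is a copula $C$ with $\delta_C=\delta$ and $K_C=K$ if and only if
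\begin{equation}\label{eq:region}
K\bigl(\delta(t)-\bigr)\le 2t-\delta(t)\le K(t)\qquad\text{for all }t\in\II.
\end{equation}
\item[(b)] There is such a copula that is absolutely continuous if and only if \eqref{eq:region} holds, the distribution $K$ has a density, and both inequalities in \eqref{eq:region} are strict for almost every $t$ with $\delta'(t)<2$.
\end{enumerate}
In both cases the copula can be chosen exchangeable.
\end{theorem}

For fixed $\delta$, condition \eqref{eq:region} describes an interval in the stochastic order.
For fixed $K$, it describes the diagonals that lie between the two diagonals
\begin{equation}\label{eq:extreme}
\begin{aligned}
\delta_K^-(t)&\coloneqq\max\Bigl\{0,\sup_{0\le s\le t}\bigl(2s-K(s)\bigr)\Bigr\},\\
\delta_K^+(t)&\coloneqq\max\{z\in\II\mid z+K(z-)\le2t\};
\end{aligned}
\end{equation}
see Lemma~\ref{lem:extreme}. Our second theorem extends these bounds to the whole square.
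It is the counterpart, for a given Kendall distribution function, of the bounds for a given Kendall's tau in \cite{NeQuRoUb01b}.

\begin{theorem}[Best-possible bounds for given $K$]\label{thm:bounds}
Let $K\in\KK$, $0\le u\le v\le1$ and $\theta\in\RR$. There is a copula $C$ with $K_C=K$ and $C(u,v)=\theta$ if and only if
\begin{equation}\label{eq:bounds}
u-\min_{u\le t\le v}\bigl(t-\delta_K^-(t)\bigr)\le\theta\le\min\Bigl\{u,\ \delta_K^+\Bigl(\frac{u+v}{2}\Bigr)\Bigr\}.
\end{equation}
The same holds with $C(v,u)$ in place of $C(u,v)$.
\end{theorem}

The necessity of \eqref{eq:region} is elementary: it comes from the inequalities $\delta_C(S)\le Z\le S$ for $S=\min\{U,V\}$ and $Z=C(U,V)$.
For sufficiency we show that nothing else restricts the conditional law of $Z$ given $S$.
More precisely, the joint law of $S$ and a signed version of $Z-\delta_C(S)$ is a system of coordinates on $\CC$ with an explicit range.
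The same is true along any increasing track, see Theorem~\ref{thm:code}.

These coordinates combine two earlier ideas.
Kenyon, Kr\'al', Radin and Winkler \cite[Section~5]{KKRW} describe a permuton, i.e., the measure of a copula, by its insertion measures. This is the case of our construction in which the track follows the bottom and right edges of the square.
Along the diagonal, our coordinates are a continuous version of the encodings of permutations by labeled Motzkin paths \cite{FoZe,Bi}.
Likewise, the involution in Corollary~\ref{cor:mirror} is a continuous version of the one exchanging crossings and nestings of matchings, see \cite{KaZe}.
To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:bounds}, and Theorem~\ref{thm:code} for general tracks, are new.

Section~\ref{sec:prelim} gathers the background and defines the coordinates.
In Section~\ref{sec:code} we realize every admissible choice of coordinates by a unique copula.
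Section~\ref{sec:proof} proves the two theorems above and applies them to $\beta$, $\phi$, $\tau$ and tail dependence.
Section~\ref{sec:conclusion} gives a numerical illustration and two open questions.

\section{Preliminaries}\label{sec:prelim}

We write $a\wedge b\coloneqq\min\{a,b\}$, $a\vee b\coloneqq\max\{a,b\}$ and $a_+\coloneqq a\vee0$.
The set $\CC$ carries the supremum metric, in which it is compact, and sets of measures carry the weak topology.
For $\delta\in\DD$, the \emph{Bertino copula} and the \emph{diagonal copula} are
\[
B_\delta(u,v)\coloneqq u\wedge v-\min_{u\wedge v\le t\le u\vee v}\bigl(t-\delta(t)\bigr),\qquad
E_\delta(u,v)\coloneqq\min\Bigl\{u,v,\frac{\delta(u)+\delta(v)}2\Bigr\}.
\]

\begin{proposition}[Known bounds for a given diagonal, \cite{FrNe97,FrNe02}]\label{prop:known}
Both $B_\delta$ and $E_\delta$ are exchangeable copulas with diagonal section $\delta$.
If $\delta_C=\delta$, then $C\ge B_\delta$. If in addition $C$ is exchangeable, then $C\le E_\delta$.
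\end{proposition}

The quantile function $Q(p)\coloneqq\min\{z\in\II\mid K(z)\ge p\}$ of $K\in\KK$ satisfies
\begin{equation}\label{eq:quantile}
Q(p)\le z\iff p\le K(z)\qquad(p,z\in\II),
\end{equation}
and it maps the uniform distribution to $K$.

\begin{lemma}[Extreme diagonals]\label{lem:extreme}
For $K\in\KK$, the functions $\delta_K^-$ and $\delta_K^+$ are diagonals.
A diagonal $\delta$ satisfies \eqref{eq:region} if and only if $\delta_K^-\le\delta\le\delta_K^+$.
\end{lemma}

\begin{proof}
The maximum defining $\delta_K^+$ exists because $z+K(z-)$ is increasing, left-continuous and zero at $z=0$.
Both functions are nonnegative, nondecreasing and equal to $1$ at $t=1$.
They are at most $t$, since $K(z)\ge K(z-)\ge z$.

Let $t<t'$. For $s\in(t,t']$ we have $2s-K(s)\le2t-K(t)+2(t'-t)$, so $\delta_K^-$ is $2$-Lipschitz.
If $z\coloneqq\delta_K^+(t')-2(t'-t)\ge0$, then $z+K(z-)\le2t$, so $\delta_K^+$ is $2$-Lipschitz.

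The left inequality in \eqref{eq:region} says that $\delta\le\delta_K^+$.
Since $\delta$ is nonnegative and nondecreasing, the right one says that $\delta\ge\delta_K^-$.
\end{proof}

A \emph{track} is a pair $\Gamma=(x,y)$ of nondecreasing functions $x,y\colon\II\to\II$ with $x(t)+y(t)=2t$.
Thus $\Gamma$ is an increasing path from $(0,0)$ to $(1,1)$, possibly with horizontal and vertical pieces, and $x,y$ are Lipschitz distribution functions.
By Sklar's theorem, the formula
\[
H(a,b)\coloneqq C\bigl(x(a),y(b)\bigr)
\]
identifies copulas with the distribution functions on $\II^2$ that have margins $x$ and $y$.
Let $\sigma(t)\coloneqq H(t,t)$ be the section of $C$ along $\Gamma$, let $(X,Y)\sim H$, and put
\begin{equation}\label{eq:code}
S\coloneqq X\wedge Y,\qquad R\coloneqq H(S,Y)-H(X,S).
\end{equation}
We call the law of $(S,R)$ the \emph{code} of $C$ along $\Gamma$. Note that
\begin{equation}\label{eq:R}
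R=\begin{cases}
H(X,Y)-\sigma(S)\ge0; & X\le Y,\\
\sigma(S)-H(X,Y)\le0; & X\ge Y.
\end{cases}
\end{equation}
Since $(x(X),y(Y))\sim C$, the code determines both $\sigma$ and $K_C$:
\begin{equation}\label{eq:readoff}
G(t)\coloneqq\PP(S\le t)=2t-\sigma(t),\qquad Z\coloneqq H(X,Y)=\sigma(S)+|R|\sim K_C.
\end{equation}

\section{Realizing a prescribed code}\label{sec:code}

We call the law of a random vector $(S,R)$ in $\II\times[-1,1]$ \emph{admissible} for $\Gamma$ if the following conditions hold, where $G$ is the distribution function of $S$.
\begin{enumerate}
\item[(A1)] $S$ has a density bounded by $2$, and $G\ge x\vee y$ on $\II$.
\item[(A2)] $x(S)-G(S)\le R\le G(S)-y(S)$ almost surely.
\item[(A3)] For every Borel set $J\subseteq\II$,
\[
\PP(S\in J,\,R>0)\le\int_Jx'(t)\de t,\qquad \PP(S\in J,\,R<0)\le\int_Jy'(t)\de t.
\]
\end{enumerate}

\begin{theorem}[Coordinates along a track]\label{thm:code}
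For every track $\Gamma$, the map sending a copula to its code along $\Gamma$ is a homeomorphism from $\CC$ onto the set of admissible laws.
\end{theorem}

The mass on either side of the track is supplied by the next lemma.
Think of a point $(a,b)$ with $a\le b$ as a customer who joins a queue at time $a$ and leaves at time $b$.
The lemma says that newcomers may be placed anywhere in the queue.

\begin{lemma}[Realizing one side of the track]\label{lem:queue}
Let $\mu$ and $\nu$ be atomless finite Borel measures on $\II$ of equal total mass, with $h(t)\coloneqq\mu([0,t])-\nu([0,t])\ge0$ on $\II$.
Let $\pi$ be a measure on $\{(a,r)\mid a\in\II,\ 0\le r\le h(a)\}$ with first marginal $\mu$.
Then there is a measure $\gamma$ on $\{(a,b)\in\II^2\mid a\le b\}$ with marginals $\mu$ and $\nu$ whose image under
\[
\Phi_\gamma(a,b)\coloneqq\bigl(a,\ \gamma([0,a]\times(a,b])\bigr)
\]
is $\pi$.
\end{lemma}

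\begin{proof}
The case of total mass $0$ is trivial. Dividing the measures and the coordinate $r$ by the total mass, we may assume that it is $1$.
Let $(a_i,r_i)$, $i\ge1$, be independent with law $\pi$, and put
\[
b_i\coloneqq\max\{t\in\II\mid\nu([0,t])\le\mu([0,a_i])\}.
\]
Then $b_i\ge a_i$, and the $b_i$ are independent with law $\nu$.
Almost surely, the $a_i$ are distinct, the $b_i$ are distinct, and the empirical measures of $(a_i,r_i)_{i\le n}$ and $(b_i)_{i\le n}$ converge to $\pi$ and $\nu$. Fix such an outcome.

For each $n$ we run a queue with customers $1,\dots,n$.
Customer $i$ arrives at time $a_i$, and at each of the times $b_1,\dots,b_n$ the first customer in line leaves.
An arrival precedes a departure scheduled for the same instant.
Since $a_j\le b_j$ for all $j$, the queue is never empty when a departure is due.
On arrival, customer $i$ finds
\[
N_i\coloneqq\#\{j\le n\mid a_j<a_i\}-\#\{j\le n\mid b_j<a_i\}
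\]
customers waiting, and is inserted behind exactly $k_i\coloneqq\lfloor nr_i\rfloor\wedge N_i$ of them.
Let $c_i\ge a_i$ be the departure time of customer $i$, and let $\gamma_n$ be the empirical measure of $(a_i,c_i)_{i\le n}$.

Exactly $k_i$ indices $j$ satisfy $a_j<a_i\le c_j<c_i$. Hence
\[
\bigl|n\gamma_n([0,a_i]\times(a_i,c_i])-k_i\bigr|\le1.
\]
As $\mu$ and $\nu$ are atomless, the empirical distribution functions of the $a_i$ and of the $b_i$ converge uniformly, so $\max_{i\le n}|N_i/n-h(a_i)|\to0$.
Together with $r_i\le h(a_i)$, this gives $\max_{i\le n}|k_i/n-r_i|\to0$.
Therefore the image of $\gamma_n$ under $\Phi_{\gamma_n}$ converges to $\pi$.

Pass to a subsequence along which $\gamma_n$ converges to some $\gamma$.
This limit is concentrated on the closed set $\{a\le b\}$. Its marginals are $\mu$ and $\nu$, because $(c_i)_{i\le n}$ is a rearrangement of $(b_i)_{i\le n}$.
The distribution function of $\gamma$ is thus continuous, so those of the $\gamma_n$ converge to it uniformly.
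Consequently $\Phi_{\gamma_n}$ converges uniformly to the continuous map $\Phi_\gamma$, and the image of $\gamma_n$ under $\Phi_{\gamma_n}$ converges to the image of $\gamma$ under $\Phi_\gamma$.
The latter must be $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
\emph{Codes are admissible.}
The law of $S$ is dominated by the sum of the laws of $X$ and $Y$, which has density $x'+y'=2$. As $S\le X$ and $S\le Y$, this gives (A1).
Condition (A2) follows from \eqref{eq:R}, from $H(a,b)\le x(a)\wedge y(b)$, and from the identities $x-\sigma=G-y$ and $y-\sigma=G-x$.
Finally, $R>0$ implies $S=X$ and $R<0$ implies $S=Y$, which gives (A3).

\emph{Injectivity.}
Let $H_1$ and $H_2$ have the same code $\pi$, and hence the same section $\sigma$.
Suppose that $H_1(a,b)>H_2(a,b)$ for some $a<b$; the other cases are symmetric.
Let $a'$ be the smallest $s\in(a,b]$ with $H_1(s,b)=H_2(s,b)$, which exists since equality holds at $s=b$. Consider the set
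\[
\Lambda\coloneqq\{(s,r)\mid a<s<a',\ r>H_2(s,b)-\sigma(s)\}.
\]
Under $H_1$, the event $\{a<X<a',\,Y>b\}$ implies $S=X$ and $R\ge H_1(S,b)-\sigma(S)$, so it implies $(S,R)\in\Lambda$.
Under $H_2$, the event $\{(S,R)\in\Lambda\}$ implies $R>0$, hence $S=X$ and $H_2(X,Y)>H_2(X,b)$, so it implies $a<X<a'$ and $Y>b$. Thus
\[
\PP_{H_1}(a<X<a',\,Y>b)\le\pi(\Lambda)\le\PP_{H_2}(a<X<a',\,Y>b).
\]
The outer terms equal $x(a')-x(a)-H_i(a',b)+H_i(a,b)$ for $i=1,2$.
It follows that $H_1(a,b)\le H_2(a,b)$, a contradiction.

\emph{Surjectivity.}
Let $\pi$ be admissible. Let $g$, $g^+$ and $g^-$ be the densities of the measures $\PP(S\in\cdot)$, $\PP(S\in\cdot\,,R>0)$ and $\PP(S\in\cdot\,,R<0)$, and set
\[
p\coloneqq x'\wedge(g-g^-),\qquad q\coloneqq g-p=(g-x')\vee g^-.
\]
By (A1) and (A3), we have $g^+\le p\le x'$ and $g^-\le q\le y'$ almost everywhere.
The part of $\pi$ on the line $r=0$ has density $(p-g^+)+(q-g^-)$ along that line.
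Dividing it accordingly, we write $\pi=\pi^++\pi^-$, where $\pi^+$ lives on $\{r\ge0\}$ and has first marginal $p\de t$, while $\pi^-$ lives on $\{r\le0\}$ and has first marginal $q\de t$.

Apply Lemma~\ref{lem:queue} to $\pi^+$ with $\mu=p\de t$ and $\nu=(y'-q)\de t$.
Here $h=G-y$ is nonnegative and vanishes at $1$, and (A2) gives the support condition. Call the resulting measure $\gamma^+$.
Apply the lemma also to the image of $\pi^-$ under $r\mapsto-r$, with $\mu=q\de t$ and $\nu=(x'-p)\de t$, so that $h=G-x$.
Let $\gamma^-$ be the resulting measure with its two coordinates interchanged.

The measure $\gamma^++\gamma^-$ has marginal densities $x'$ and $y'$, so its distribution function $H$ corresponds to a copula.
Since $\gamma^+$ lives on $\{a\le b\}$ and $\gamma^-$ on $\{a\ge b\}$,
\[
H(a\wedge b,b)-H(a,a\wedge b)=\begin{cases}
\gamma^+([0,a]\times(a,b]); & a\le b,\\
-\gamma^-((b,a]\times[0,b]); & a\ge b.
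\end{cases}
\]
Hence the map $(X,Y)\mapsto(S,R)$ in \eqref{eq:code} sends $\gamma^\pm$ to $\pi^\pm$, and the code is $\pi$.

\emph{Continuity.}
If $C_n\to C$, then $H_n\to H$ uniformly. The laws of $(X,Y)$ therefore converge weakly, and the maps in \eqref{eq:code} converge uniformly to a continuous map. So the codes converge.
A continuous bijection from the compact space $\CC$ onto a Hausdorff space is a homeomorphism.
\end{proof}

For the diagonal track $x(t)=y(t)=t$ we have $(X,Y)\sim C$, so we may take
\[
(S,Z)=\bigl(U\wedge V,\ C(U,V)\bigr).
\]
We use this track from now on, except in the proof of Theorem~\ref{thm:bounds}.

\begin{proposition}[Exchangeable copulas]\label{prop:exchangeable}
The map sending $C$ to the law of $(S,Z)$ is a homeomorphism from the exchangeable copulas onto the set of laws for which $\delta(t)\coloneqq2t-\PP(S\le t)$ is a diagonal and
\begin{equation}\label{eq:band}
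\delta(S)\le Z\le S\quad\text{almost surely}.
\end{equation}
Under this correspondence $\delta_C=\delta$.
\end{proposition}

\begin{proof}
Transposing $C$ replaces $R$ by $-R$. By injectivity, $C$ is thus exchangeable exactly when $(S,R)$ and $(S,-R)$ have the same law.
For such symmetric laws, (A1) says that $\delta\in\DD$, (A2) says that $|R|\le S-\delta(S)$, and (A3) follows from (A1).
A symmetric law is recovered from the law of $(S,Z)=(S,\delta(S)+|R|)$ by multiplying $Z-\delta(S)$ by an independent fair sign.
So the map is bijective. It is continuous by the argument above, and its domain is compact.
\end{proof}

\begin{proposition}[Absolute continuity]\label{prop:ac}
A copula is absolutely continuous if and only if $(S,Z)$ has a density on $\II^2$.
\end{proposition}

\begin{proof}
The map $\Psi(u,v)\coloneqq(u\wedge v,C(u,v))$ is Lipschitz, so it sends Lebesgue null sets to null sets.
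If $(S,Z)=\Psi(U,V)$ has a density, then $(U,V)$ therefore avoids any given null set almost surely.

Conversely, let $C$ have a density $c$ and put $k(u,v)\coloneqq\int_0^uc(s,v)\de s$.
For each $v$, the set $\{u\mid k(u,v)=0\}$ is an interval on which $c(\cdot,v)$ vanishes almost everywhere. Hence $k(U,V)>0$ almost surely.
Let $N\subseteq\II^2$ be a Borel null set. Since $C(u,\cdot)$ is a primitive of $k(u,\cdot)$, a change of variables gives
\[
\int_0^1\!\int_u^1\mathbf 1_N\bigl(u,C(u,v)\bigr)\,k(u,v)\de v\de u=\int_0^1\!\int_{\delta_C(u)}^u\mathbf 1_N(u,z)\de z\de u=0.
\]
So $\{u<v,\ k>0,\ \Psi\in N\}$ is a null set, and $\PP(U<V,\,(S,Z)\in N)=0$.
The case $U>V$ is symmetric, and $\PP(U=V)=0$.
\end{proof}

\section{Proofs of the main results and some corollaries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G(t)\coloneqq2t-\delta(t)$, which is a continuous distribution function on $\II$, and let $Q$ be the quantile function of $K$.

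(a) If $\delta_C=\delta$ and $K_C=K$, then $S\sim G$ and $Z\sim K$. Moreover, \eqref{eq:band} holds because $C$ is nondecreasing and $C\le M$. Hence
\begin{equation}\label{eq:inclusions}
\{Z<\delta(t)\}\subseteq\{S\le t\}\subseteq\{Z\le t\},
\end{equation}
which gives \eqref{eq:region}.

Conversely, assume \eqref{eq:region}. Let $S\sim G$ and $Z\coloneqq Q(G(S))$. Then $G(S)$ is uniform and $Z\sim K$.
From $G(S)\le K(S)$ and \eqref{eq:quantile} we get $Z\le S$. On the event $\{Z<\delta(S)\}$ we have
\[
G(S)\le K(Z)\le K(\delta(S)-)\le G(S),
\]
so $K$ takes the value $G(S)$ on a nondegenerate interval.
There are only countably many such values, so this event has probability zero.
Thus \eqref{eq:band} holds, and Proposition~\ref{prop:exchangeable} provides an exchangeable copula as required.

(b) Let $C$ be absolutely continuous with $\delta_C=\delta$ and $K_C=K$.
By Proposition~\ref{prop:ac}, $K$ has a density and $\delta(S)<Z<S$ almost surely. Put
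\[
T_1\coloneqq\{t\in\II\mid G(t)=K(t)\},\qquad T_2\coloneqq\{t\in\II\mid K(\delta(t))=G(t)\},
\]
and choose countable dense subsets $T_i'\subseteq T_i$.
By \eqref{eq:inclusions}, almost surely no $t\in T_1'$ satisfies $Z\le t<S$, and no $t\in T_2'$ satisfies both $S\le t$ and $\delta(t)\le Z$.
Since $\delta(S)<Z<S$, almost surely $S$ is neither approached from the left by points of $T_1$ nor approached from the right by points of $T_2$.
Only countably many points of a subset of $\RR$ are isolated in it on one side, and $S$ has no atoms. Therefore
\[
\int_{T_1\cup T_2}\bigl(2-\delta'(t)\bigr)\de t=\PP(S\in T_1\cup T_2)=0,
\]
which is the asserted strictness.

Conversely, assume the conditions in (b) and let $S\sim G$. The set
\[
O\coloneqq\{t\in(0,1)\mid K(\delta(t))<G(t)<K(t)\}
\]
is open and $\PP(S\in O)=1$. By continuity, every point of $O$ lies in a dyadic interval $(a,b]\subseteq O$ with
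\begin{equation}\label{eq:blocks}
K(\delta(b))\le G(a)\le G(b)\le K(a).
\end{equation}
The maximal such intervals form a countable partition of $O$.
Given that $S$ lies in a member $(a,b]$ of this partition, let $\eta$ be uniform on $(G(a),G(b)]$ and independent of $S$.
These intervals are disjoint and have total length $1$, so $\eta$ is uniform on $\II$ and $Z\coloneqq Q(\eta)\sim K$.
By \eqref{eq:quantile} and \eqref{eq:blocks}, $\delta(S)\le\delta(b)<Z\le a<S$.
The law of $(S,Z)$ is a countable mixture of products of absolutely continuous laws, so it has a density.
Propositions~\ref{prop:exchangeable} and~\ref{prop:ac} finish the proof.
\end{proof}

To prescribe a value off the diagonal, we use a track with a vertical piece.

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Transposition preserves $K_C$, so it is enough to treat $C(u,v)$. Put $w\coloneqq u+v-\theta$.

Let $K_C=K$ and $C(u,v)=\theta$. By Theorem~\ref{thm:main}, Lemma~\ref{lem:extreme} and Proposition~\ref{prop:known}, we have $C\ge B_{\delta_C}\ge B_{\delta_K^-}$. This is the lower bound in \eqref{eq:bounds}.
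The event $\{C(U,V)<\theta\}$ implies $U\le u$ or $V\le v$, so $K(\theta-)\le w$.
Together with $\theta\le u$, this is the upper bound.

Conversely, assume \eqref{eq:bounds}. Then $W(u,v)\le B_{\delta_K^-}(u,v)\le\theta\le u$, so
\[
0\le\theta\le u\le v\le w\le1,\qquad K(\theta-)\le w.
\]
For $s\in[0,v]$, take $t=s\vee u$ in the lower bound and use $\delta_K^-(t)\ge2s-K(s)$. This gives
\begin{equation}\label{eq:Klower}
K(s)\ge(s\wedge u)+s-\theta\qquad(0\le s\le v).
\end{equation}

The intervals $J_1\coloneqq(0,u]$, $J_2\coloneqq(\theta,v]$ and $J_3\coloneqq(w,1]$ have total length $1$.
Let $(N,\xi)$ be distributed according to Lebesgue measure on $\bigcup_{j}\{j\}\times J_j$. Then $\xi$ has the continuous distribution function
\[
F(s)=\begin{cases}
s; & 0\le s\le\theta\ \text{ or }\ w\le s\le1,\\
(s\wedge u)+s-\theta; & \theta\le s\le v,\\
w; & v\le s\le w.
\end{cases}
\]
By \eqref{eq:Klower}, monotonicity of $K$ and $K(s)\ge s$, we have $F\le K$.
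So $Z\coloneqq Q(F(\xi))$ satisfies $Z\sim K$ and $Z\le\xi$.
If $N=3$, then $F(\xi)>w\ge K(\theta-)$, and hence $Z\ge\theta$.
On $\{N\ne1\}$ define
\[
(L,T)\coloneqq\begin{cases}
(\xi-\theta,\ Z\wedge\theta); & N=2,\\
(\xi-u,\ Z\wedge u); & N=3.
\end{cases}
\]
On this event, $L$ is distributed according to Lebesgue measure on $(0,1-u]$, and $N=2$ exactly when $L\le v-\theta$.
Furthermore, $T\in[0,u]$ is a nondecreasing function of $L$, and $0\le Z-T\le L$.

Let $\Gamma$ be the polygonal track through $(0,0)$, $(u,0)$, $(u,1)$ and $(1,1)$.
Its three pieces are separated by the parameter values $\frac u2$ and $\frac{1+u}2$. Set
\[
(S,R)\coloneqq\begin{cases}
\bigl(\tfrac12\xi,\ Z\bigr); & N=1,\\
\bigl(\tfrac12(u+L+T),\ T-Z\bigr); & N\ne1.
\end{cases}
\]
Thus $S$ belongs to the first piece if $N=1$ and to the second piece otherwise.
We check that this law is admissible.

The map $L\mapsto L+T$ is increasing and does not shrink distances. So $S$ has a density bounded by $2$, and
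\[
G(S)=\xi\ \text{ if }N=1,\qquad G(S)=u+L\ \text{ if }N\ne1.
\]
On the first piece $G=x$ and $y=0$. On the second, $T\le u$ gives
\[
G(t)=u+\PP\bigl(N\ne1,\ L+T\le y(t)\bigr)\ge u+(y(t)-u)_+=x(t)\vee y(t).
\]
On the third, $G=1$. This proves (A1).
Condition (A2) holds because $0\le R\le\xi=G(S)-y(S)$ if $N=1$, and $x(S)-G(S)=-L\le R\le0$ otherwise.
Finally, $R>0$ occurs only on the first piece, where $x'=2$, and $R<0$ only on the second, where $y'=2$. This proves (A3).

Let $C$ be the copula with this code, given by Theorem~\ref{thm:code}.
The variable $\sigma(S)=2S-G(S)$ equals $0$ if $N=1$ and $T$ otherwise.
Hence $\sigma(S)+|R|=Z$, and $K_C=K$ by \eqref{eq:readoff}.
The track passes through $(u,v)$ at $t_0=\frac{u+v}2$.
Since $L+T\le v$ for $N=2$ and $L+T>v$ for $N=3$, we obtain $G(t_0)=\PP(N\ne3)=w$.
Thus $C(u,v)=2t_0-w=\theta$.
\end{proof}

We now return to the coefficients in \eqref{eq:coefficients}.
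If $\delta_C=\delta$ and $\phi(C)=\phi$, then $\EE S=\int_0^1\delta(t)\de t$ and $\EE\,\delta(S)=2\int_0^1\delta(t)\de t-\frac12$, so
\begin{equation}\label{eq:means}
4\,\EE\,\delta(S)-1=\tfrac43\phi-\tfrac13,\qquad 4\,\EE Z-1=\tau(C),\qquad 4\,\EE S-1=\tfrac23\phi+\tfrac13.
\end{equation}

\begin{remark}\label{rem:source}
By \eqref{eq:means}, taking expectations in \eqref{eq:band} gives \eqref{eq:phi-tau}.
The choices $Z=\alpha S+(1-\alpha)\delta(S)$, $\alpha\in\II$, in Proposition~\ref{prop:exchangeable} fill this interval for every fixed diagonal.
Hence no functional of $\delta_C$ restricts $\tau$ once $\phi$ is known, and the case of $\beta$ is the result of \cite{FT}.
This statement about means can also be obtained by mixing $B_\delta$ and $E_\delta$; what Theorem~\ref{thm:main} adds is every intermediate distribution.
\end{remark}

The next corollary gives the exact region when $\tau$ is replaced by the whole function $K$. For $\theta\in[0,\frac12]$, define the diagonals
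\[
l_\theta(t)\coloneqq\max\{0,\ 2t-1,\ \theta-(1-2t)_+\},\qquad m_\theta(t)\coloneqq\min\{t,\ \theta+(2t-1)_+\}.
\]

\begin{corollary}[Exact $(\beta,\phi)$-region for given $K$]\label{cor:beta-phi}
Let $K\in\KK$, $(\beta,\phi)\in\RR^2$ and $\theta\coloneqq\frac14(1+\beta)$.
There is a copula $C$ with $K_C=K$, $\beta(C)=\beta$ and $\phi(C)=\phi$ if and only if $\delta_K^-(\frac12)\le\theta\le\delta_K^+(\frac12)$ and
\[
6\int_0^1(\delta_K^-\vee l_\theta)(t)\de t-2\le\phi\le6\int_0^1(\delta_K^+\wedge m_\theta)(t)\de t-2.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:extreme}, the relevant diagonals are those with $\delta_K^-\le\delta\le\delta_K^+$ and $\delta(\frac12)=\theta$.
They form a convex set, which is empty unless $\theta$ lies in the stated interval.
Suppose that it does. Since $K$ belongs to some copula, $\delta_K^-\le\delta_K^+$.
For any diagonal, monotonicity and the Lipschitz condition show that $\delta(\frac12)\ge\theta$ implies $\delta\ge l_\theta$, and $\delta(\frac12)\le\theta$ implies $\delta\le m_\theta$.
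In particular, $l_\theta\le\delta_K^+$ and $\delta_K^-\le m_\theta$.
Hence $\delta_K^-\vee l_\theta$ and $\delta_K^+\wedge m_\theta$ belong to the convex set and are its least and greatest elements.
The claim follows because $\phi$ is affine and increasing in $\delta$.
\end{proof}

The lower and upper tail dependence coefficients are $\lambda_L\coloneqq\delta_C'(0)$ and $\lambda_U\coloneqq2-\delta_C'(1)$, provided these one-sided derivatives exist.

\begin{corollary}[Tail dependence for given $K$]\label{cor:tails}
Let $K\in\KK$. In each statement below, consider the copulas with $K_C=K$ for which the coefficient in question exists.
\begin{enumerate}
\item[(a)] If $k_0\coloneqq\lim_{t\downarrow0}K(t)/t\in[1,\infty]$ exists, the exact range of $\lambda_L$ is $\bigl[(2-k_0)_+,\frac2{1+k_0}\bigr]$.
\item[(b)] If $k_1\coloneqq\lim_{t\uparrow1}\frac{1-K(t)}{1-t}\in\II$ exists, the exact range of $\lambda_U$ is $\bigl[k_1,\frac{2k_1}{1+k_1}\bigr]$.
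\end{enumerate}
\end{corollary}

\begin{proof}
Every diagonal compatible with $K$ lies between $\delta_K^-$ and $\delta_K^+$, and all convex combinations of these two are compatible.
So it suffices to show that $\delta_K^-$ and $\delta_K^+$ give the stated endpoints.

In (a), the limit $\delta_K^-(t)/t\to(2-k_0)_+$ is immediate from \eqref{eq:extreme}.
In (b), we have $1-\delta_K^-(t)=1\wedge\inf_{s\le t}e(s)$ with $e(s)\coloneqq1-2s+K(s)$.
Since $e(s)\ge1-s$ and $e(s)/(1-s)\to2-k_1$ as $s\uparrow1$, the derivative of $\delta_K^-$ at $1$ is $2-k_1$.

For $t<1$, the number $z=\delta_K^+(t)$ satisfies $z+K(z-)\le2t\le z+K(z)$.
It follows that $z/t\to2/(1+k_0)$ as $t\downarrow0$ in (a), and that $(1-z)/(1-t)\to2/(1+k_1)$ as $t\uparrow1$ in (b).
\end{proof}

The midpoint of the interval in \eqref{eq:phi-tau} is $\phi$.
By \cite{FT}, the region $\Omega_{\beta,\phi,\tau}$ is therefore invariant under $(\beta,\phi,\tau)\mapsto(\beta,\phi,2\phi-\tau)$, and it is already filled by exchangeable copulas.
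On that class, this symmetry comes from a transformation of the copulas themselves.

\begin{corollary}[The mirror symmetry]\label{cor:mirror}
There is a continuous involution $C\mapsto C^*$ of the exchangeable copulas such that
\begin{equation}\label{eq:mirror}
\delta_{C^*}=\delta_C\qquad\text{and}\qquad\tau(C^*)=2\phi(C)-\tau(C).
\end{equation}
It preserves absolute continuity, fixes $M$ and $\Pi$, and interchanges $B_\delta$ and $E_\delta$ for every $\delta\in\DD$.
No bijection of the whole set $\CC$ satisfies \eqref{eq:mirror}.
\end{corollary}

\begin{proof}
Let $C^*$ be the exchangeable copula that Proposition~\ref{prop:exchangeable} assigns to the law of
\[
\bigl(S,\ S+\delta_C(S)-Z\bigr).
\]
This reflects $Z$ within the interval \eqref{eq:band}, so it defines an involution.
It is continuous because $C_n\to C$ implies $\delta_{C_n}\to\delta_C$ uniformly, and it satisfies \eqref{eq:mirror} by \eqref{eq:means}.
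The reflection preserves planar Lebesgue measure, so absolute continuity is preserved by Proposition~\ref{prop:ac}.

For $M$ we have $Z=S=\delta_M(S)$. For $\Pi$, the conditional law of $Z$ given $S=s$ is uniform on $[s^2,s]$. So both copulas are fixed.
Among exchangeable copulas with diagonal $\delta$, the unique minimizer of $\tau$ has $Z=\delta(S)$ and the unique maximizer has $Z=S$, and the involution interchanges them.
They are $B_\delta$ and $E_\delta$, by Proposition~\ref{prop:known} and the monotonicity of $\tau$ in the pointwise order.

For the last claim take $\delta(t)=t^2$, so that $\phi=0$.
Any copula with this diagonal and $\tau=-\frac13$ has $R=0$, so there is only one by Theorem~\ref{thm:code}.
Now let $S$ have density $2-2t$, fix $\alpha\in\II$, and let $R=\pm(S-S^2)$, where the plus sign has conditional probability $\frac12$ if $S\le\frac12$ and $\alpha$ if $S>\frac12$.
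These laws are distinct and admissible, so infinitely many copulas have diagonal $\delta$ and $\tau=\frac13$.
A map satisfying \eqref{eq:mirror} sends all of them to the same copula.
\end{proof}

In particular, the involution interchanges the shuffles $A_r$ and $D_{r/2}$ of \cite[Section~3]{FT}.
Indeed, they are exchangeable, share their diagonal section, and attain the two ends of \eqref{eq:phi-tau}.

\section{Concluding remarks}\label{sec:conclusion}

The results measure how much more the function $K$ says than its mean.
The value $\tau=0$ permits every $\beta\in[-1,1]$ and every $\phi\in[-\frac12,\frac14]$, see \cite{FT}.
Suppose instead that a copula has the Kendall distribution function of independence, $K(t)=t-t\ln t$.
Then $\delta_K^-(t)=(t+t\ln t)_+$, and $\delta_K^+$ is the inverse of $z\mapsto z-\frac12z\ln z$.
The integrals of these diagonals are $\frac14(1+e^{-2})$ and $\frac38$, so the exact ranges become
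\[
1-2\ln2\le\beta\le4z_0-1,\qquad -\tfrac12+\tfrac32e^{-2}\le\phi\le\tfrac14,
\]
where $z_0\in(0,1)$ solves $z_0(2-\ln z_0)=1$.
Numerically, these are $[-0.386,0.271]$ and $[-0.297,0.25]$.

We leave two questions open.
The first is to describe the region obtained by adding the Kendall distribution function of the survival copula to the pair $(\delta_C,K_C)$.
The second is to describe $\Om$ in dimension $d\ge3$.
Our construction uses the fact that a track divides the square into two parts, so it does not carry over directly.

\end{document}
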